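# The rank of a real planar field in its best chart: a bound independent of the field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A field has rank one in coordinates which follow its level sets, but such coordinates break down at critical points. We ask whether the rank in the best single chart must grow with the complexity of the level sets. Errors are measured in the maximum norm. The computational domain need not be a rectangle, and the distortion of the chart is not restricted. We prove four results. First, every continuous field on a compact planar set, with values in $[0,1]$, is within $\varepsilon$ of a function of rank at most $4/\varepsilon+1$ in some smooth chart. Neither the modulus of continuity nor the number of critical points enters. Second, this chart can be taken to preserve area, or to equidistribute any smooth positive density. Third, the bound is optimal up to a logarithm: for each small $\varepsilon$, some smooth radial field on the disc needs rank at least $c/(\varepsilon\log(1/\varepsilon))$ in every chart. Fourth, no bound in terms of $\varepsilon$ alone holds for two real fields which share a chart, or for one complex field.

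## 1. Introduction

In a fixed chart, continuity puts no limit on numerical rank. A smooth field with values in $[0,1]$ can interpolate any matrix of zeros and ones, so no tolerance below $1/2$ keeps the rank bounded. A change of coordinates can alter the rank completely. H. Tran and D. P. Truong [18] study this dependence, starting from the fact that a field $G\circ\phi$ has rank one in a chart which follows the level sets of $\phi$. Such a chart exists on a compact band without critical points. For a general field, they propose to cut the domain into bands along the contour tree, and they leave open how rank should be counted over the resulting atlas [18, §8].

The number of bands can be arbitrarily large. Here we keep the domain whole, and we ask *whether the rank in the best single chart must grow with the contour tree*. For a real field in the plane, it need not. Let $\rho_\varepsilon(U)$ be the least rank, over all charts, of a function which is uniformly within $\varepsilon$ of $U$ (Definition 2.1). For $0<\varepsilon\le1/6$, we prove
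$$
\frac{\lfloor 1/(6\varepsilon)\rfloor}{\log_2(3+2/\varepsilon)}\ \le\ \sup_U\rho_\varepsilon(U)\ \le\ 4\lfloor1/\varepsilon\rfloor+1, \tag{1.1}
$$
where $U$ ranges over all continuous maps from the closed disc to $[0,1]$.

Sections 3–6 each establish one of the following results.

1. *The contour tree does not control rank* (Section 3). Every finite system of closed contours at $L$ equally spaced levels is, up to a diffeomorphism, that of a function of rank at most $4L+1$ (Theorem 3.6). This gives the upper bound in (1.1) on every compact planar set, with a smooth chart and smooth factors (Theorem 3.7).
2. *Equidistribution costs no rank* (Section 4). The same bound holds when the chart must equidistribute a prescribed smooth positive density (Theorem 4.1).
3. *Nested rings force almost the whole cost* (Section 5). The lower bound in (1.1) holds for a smooth radial field. It holds in every dimension $d\ge2$, for every unfolding, and for charts which are merely homeomorphisms (Theorem 5.3).
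4. *One field and two fields behave differently* (Section 6). At any fixed tolerance below one, smooth complex fields of modulus one can need arbitrarily large rank in every chart (Theorem 6.1). Hence the upper bound has no analogue for two real fields which share a chart (Corollary 6.2).

The upper bound rests on folding one profile so that it runs along another. This idea appears in the mountain-climbing theorem [11] and in Bing's crooked chains [1], and our pleats are an elementary form of wrinkling [9]. The curve systems which we use are known as meandric systems [6]. Our operation on trees is a discrete analogue of the truncated smoothing of Reeb graphs [4]. The lower bound records the order in which a profile reaches new extremes, as the Preisach model of hysteresis does [15]. The new ingredient is an induction showing that $L$ sine waves suffice to draw every contour tree with $L$ levels. We have not found a rank bound of the form (1.1) in the literature.

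*Related work.* Entrywise rank bounds in fixed coordinates [2, 19] depend on the smoothness or the structure of the function. The bounds of [18] concern one regular band and an analytic profile. Dektor and Venturi [5] lower tensor rank by linear changes of coordinates. They also note that a probability density can be transported to a product density. A density, however, acquires a Jacobian factor, whereas a field keeps its values and the topology of its level sets. Compositions of tensor trains are studied in [8]. Topological obstructions are known for invertible networks followed by a linear function [7, 17]. In Section 5, that function is replaced by an arbitrary function of given rank. Finally, Kolmogorov's superposition theorem [13] also has a number of terms independent of the function, but its terms are not separable in a common coordinate system.

*Scope and outline.* The upper bounds are two-dimensional. They do not control the distortion or the storage of the chart, and the computational domain is in general a proper subset of a rectangle. Section 2 fixes the definitions, Sections 3–6 contain the results, and Section 7 discusses their limits. Two proofs are deferred to Appendix A.

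## 2. The setting

This section defines the rank and collects the classical facts which we need.

Let $\Omega\subset\mathbb R^d$ be compact. A *chart* is a homeomorphism $X:\Omega_c\to\Omega$, where $\Omega_c\subset\mathbb R^d$. It is *smooth* if it extends to a $C^\infty$ diffeomorphism between open sets.

*Notation.* Physical points are written $p$, and computational points $(x,y)$. For $d\ge3$, we fix an unfolding, that is, a splitting of the coordinates into two nonempty groups $x$ and $y$. A function $F$ on $\mathbb R^d$ has *rank at most $r$* if $F(x,y)=\sum_{k=1}^ra_k(x)b_k(y)$. Its *rows* are the functions $F(\cdot,y)$, and its *columns* are the functions $F(x,\cdot)$.

**Definition 2.1.** For $U:\Omega\to\mathbb R$, let $r_\varepsilon(U;X)$ be the least rank of a function $F$ with
$$|U\circ X-F|\le\varepsilon\quad\text{on }\Omega_c .$$
We put $\rho_\varepsilon(U)=\min_Xr_\varepsilon(U;X)$. For complex $U$, the factors may be complex.

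Thus $F\circ X^{-1}$ reconstructs $U$ to within $\varepsilon$ at every point. The relative Frobenius norm of [18] is unsuitable when all charts compete. Indeed, a chart may spend almost all of $\Omega_c$ on a small neighborhood of one point where $U\ne0$, and a constant then meets the tolerance.

**Lemma 2.2 (Packing).** *Suppose that $n$ vectors of norm at most $A$, in a real normed space of dimension at most $r$, have mutual distances at least $\delta$. Then $n\le(1+2A/\delta)^r$.*

*Proof.* The open balls of radius $\delta/2$ about the vectors are disjoint and lie in a ball of radius $A+\delta/2$. Compare volumes. ∎

### 2.1. Contour diagrams

At a fixed tolerance, only finitely many contours of a field matter. We record them in a discrete form of the contour tree [3].

**Definition 2.3.** Let $D\subset\mathbb R^2$ be open and diffeomorphic to the plane. A *diagram* in $D$ is a finite family $\Gamma$ of disjoint smooth simple closed curves, with an integer label on each *region*, that is, on each component of $D\setminus\Gamma$. The outer region has label $0$, and the labels on the two sides of a curve differ by one. The *tree* of $\Gamma$ has the labeled regions as vertices, the curves as edges, and the outer region as root.

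An *$L$-tree* is a finite rooted tree with labels in $\{0,\dots,L\}$, in which the root has label $0$ and adjacent labels differ by one.

Suppose that $F$ is smooth on $D$, that $|F|<1/2$ outside a compact subset of $D$, and that all points of $\mathbb Z+\frac12$ are regular values of $F$. Then $F^{-1}(\mathbb Z+\frac12)$ is a diagram, labeled by the integer nearest to $F$. We call it the diagram of $F$.

We use the *disc theorem* [10, Ch. 8]: two orientation-preserving embeddings of a finite disjoint union of closed discs into a connected oriented surface without boundary differ by a compactly supported ambient isotopy.

**Lemma 2.4.** *If diagrams in $D$ and $D'$ have the same tree, then an orientation-preserving diffeomorphism $D\to D'$ maps each region onto the corresponding region.*

*Proof.* Identify both domains with the oriented plane. By the smooth Schoenflies theorem, the outermost curves bound disjoint closed discs. The disc theorem carries these onto their counterparts. Repeat the argument inside each disc. ∎

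## 3. The contour tree does not control rank

If $G$ is a short trigonometric sum, then $G(t(y)-x)$ has low rank for every function $t$. The contours of this function can branch freely, but every branch shows the same sequence of values, namely that of $G$. To remove this restriction, we glue two such functions along a line. The surplus contours can then be joined across the line, so that they become pleats of a single curve.

### 3.1. Diagrams which spell a word

Call the line $x=0$ the *seam*, and let $H_\pm=\{\pm x\ge0\}$. A diagram $\Gamma$ in $\mathbb R^2$ is *stitched* if each of its curves meets the seam, and does so only transversally. The seam then cuts the curves into *arcs*. An arc and the segment joining its ends bound a half-disc. We say that the arc *encloses* the points of this half-disc which are not on the arc.

The *depth* of a point of $H_\pm\setminus\Gamma$ is the number of arcs in $H_\pm$ which enclose it. The components of $H_\pm\setminus\Gamma$ are the *pieces*. A piece of depth $i$ is bounded by parts of the seam, by one *outer arc* if $i\ge1$, and by any number of *inner arcs*.

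A *word* is a sequence of integers $w=(w_0,\dots,w_n)$ with $w_0=0$ and $|w_i-w_{i-1}|=1$.

**Definition 3.1.** A stitched diagram *spells* $w$ if every piece has depth at most $n$, and every piece of depth $i$ has label $w_i$.

A smooth profile $G:\mathbb R\to\mathbb R$ is *admissible* if $G(0)=0$, if $G(1)\notin\mathbb Z+\frac12$, and if $G'(s)\ne0$ at every $s\in(0,1)$ with $G(s)\in\mathbb Z+\frac12$. These *crossings* are finite in number. We denote them by $s_1<\dots<s_n$, and we put $s_0=0$ and $s_{n+1}=1$. The *word of $G$* is defined by letting $w_i$ be the integer nearest to $G$ on $(s_i,s_{i+1})$.

**Proposition 3.2 (Two glued waves).** *Let $G(s)=\sum_{j=1}^\ell\sin^2(\omega_js)$ be admissible, and let $\Gamma$ spell its word. Then there are a smooth function $F$ on $\mathbb R^2$ and an open set $D$, diffeomorphic to the plane, with the following properties:*

(i) *$F$ is the sum of a constant and $4\ell$ products of smooth functions of one variable;*

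(ii) *the diagram of $F$ in $D$ has the same tree as $\Gamma$.*

*Proof.* Let $\Gamma$ meet the seam at the heights $y_1,y_2,\dots$, and let $d_\pm(y)$ be the depth of $(0,y)$ in $H_\pm$. These step functions vanish for large $|y|$ and jump by one at each $y_l$. Choose smooth functions $t_\pm:\mathbb R\to(0,1)$ with
$$t_\pm(y)\in(s_i,s_{i+1})\ \text{ whenever }d_\pm(y)=i,\qquad t_\pm'(y_l)\neq0 .$$
Since $\Gamma$ spells the word of $G$, both numbers $G(t_\pm(y))$ round to the label of $(0,y)$ when $y$ is not one of the $y_l$. At $y_l$, the two functions $G\circ t_\pm$ take the same half-integer value, with nonzero derivatives of the same sign.

Let $\sigma$ be smooth, even and unbounded, with $\sigma=0$ on $[-1,1]$ and $\sigma'>0$ on $(1,\infty)$. Let $\chi_++\chi_-=1$ be a smooth partition of unity with $\chi_\pm=1$ for $\pm x\ge1$. Put
$$
F(x,y)=\sum_\pm\chi_\pm(x)\,G\bigl(t_\pm(y)-\sigma(x)\bigr),\qquad
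D=\bigcup_\pm\{(x,y)\in H_\pm:\sigma(x)<t_\pm(y)\}.
$$
The set $D$ lies between two smooth graphs over the seam, so it is diffeomorphic to the plane. Part (i) follows from
$$2\sin^2\omega(t-\sigma)=1-\cos2\omega t\,\cos2\omega\sigma-\sin2\omega t\,\sin2\omega\sigma .$$

For $|x|\le1$, the function $F$ is a convex combination of the two numbers $G(t_\pm(y))$. Hence it takes half-integer values exactly on the segments $y=y_l$, where $\partial_yF\ne0$. In the part of $D$ with $\pm x>1$, it takes such values exactly on the graphs $\sigma(x)=t_\pm(y)-s_i$, $1\le i\le n$, where $\partial_xF\ne0$. Thus $F$ has a diagram in $D$. In $H_\pm$, this diagram has one arc for each component of each set $\{t_\pm>s_i\}$, and the arc joins the two ends of that component.

The arcs of $\Gamma$ join the same pairs of points, since these components are the maximal intervals on which $d_\pm\ge i$. Two intervals of the seam lie in the same piece exactly when the same arcs enclose them. Therefore the two pairings, with the labels along the seam, determine the tree. This proves (ii). ∎

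### 3.2. One wave for each level

We now show that every $L$-tree can be drawn so that it spells the word of a sum of at most $L$ waves. The proof is an induction which adds one fast wave at each step. We first describe the effect of that wave on the word.

**Definition 3.3.** A word $\hat w=(\hat w_0,\dots,\hat w_{\hat n})$ is an *$N$-inflation* of $w=(w_0,\dots,w_n)$ if there are indices $0=M_0<\dots<M_{n+1}=\hat n$ such that, for $0\le i\le n$,
$$M_{i+1}-M_i\ge N,\qquad \hat w_l\in\{w_i,w_i+1\}\quad\text{for }M_i\le l\le M_{i+1}.$$

That is, each letter becomes a long alternating run. Consecutive runs share a letter, which forces
$$\hat w_{M_i}=\max\{w_{i-1},w_i\},\qquad1\le i\le n. \tag{3.1}$$

**Lemma 3.4 (Adding a wave).** *Let $G$ be admissible with word $w$, and let $N\ge1$. Then there is $\omega>0$ such that $\hat G(s)=G(s)+\sin^2(\omega s)$ is admissible and its word is an $N$-inflation of $w$.*

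*Proof.* Regard $G(s)+\sin^2(\omega s)$ as a function of $(s,\omega)\in(0,1)\times(0,\infty)$. At a critical point, $\sin2\omega s=0$ and $G'(s)=0$. Then $\sin^2(\omega s)$ is an integer and $G(s)\notin\mathbb Z+\frac12$. Hence the half-integers are regular values of this function. By parametric transversality [10, Ch. 3], they are regular values of $\hat G$ on $(0,1)$ for almost every $\omega$. After discarding countably many more $\omega$, we also have $\hat G(s_i)\notin\mathbb Z+\frac12$ for $0\le i\le n+1$. Then $\hat G$ is admissible.

Let $M_i$ be the number of crossings of $\hat G$ in $(0,s_i)$. On $(s_i,s_{i+1})$, we have $w_i-\frac12<\hat G<w_i+\frac32$. Thus the letters with indices from $M_i$ to $M_{i+1}$ lie in $\{w_i,w_i+1\}$. On the same interval, $\hat G<w_i+\frac12$ where $\sin^2(\omega s)=0$, and $\hat G>w_i+\frac12$ where $\sin^2(\omega s)=1$. Hence $M_{i+1}-M_i\ge N$ for all $i$ once $\omega$ is large. ∎

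The corresponding operation on trees goes in the opposite direction. Let $T$ be an $L$-tree with at least one edge. The edges whose ends have labels $j$ and $j+1$ form a subforest, and we call its components the *$j$-clusters*. A vertex lies in one or two clusters. In the second case, we call it a *junction*.

The *derived tree* $T'$ has the clusters as vertices and the junctions as edges, and a $j$-cluster has label $j$. It is connected because $T$ is, and a cycle in $T'$ would give a cycle in $T$. The root of $T$ lies in exactly one cluster, a $0$-cluster, which is the root of $T'$. Thus $T'$ is an $(L-1)$-tree.

The induction needs one further property. A stitched diagram is *wavy* if, for each curve $\gamma$ and each of the two regions $R$ next to it, some arc of $\gamma$ is the outer arc of a piece of $R$.

**Proposition 3.5 (Pleating).** *Let $T$ be an $L$-tree with at least one edge. Suppose that a wavy diagram with tree $T'$ spells $w$. Then there is $N$ such that every $N$-inflation of $w$ is spelled by a wavy diagram with tree $T$.*

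The proof is in Appendix A.1. The proposition must cover *every* $N$-inflation, because Lemma 3.4 bounds the lengths of the runs only from below.

**Theorem 3.6 (Every contour tree has a drawing of low rank).** *For every $L$-tree $T$, there are a smooth function $F$ on $\mathbb R^2$ and an open set $D$, diffeomorphic to the plane, such that the diagram of $F$ in $D$ has tree $T$. The function $F$ is the sum of a constant and at most $4L$ products of smooth functions of one variable.*

*Proof.* We claim that some wavy diagram with tree $T$ spells the word of an admissible profile $\sum_{j=1}^{\ell}\sin^2(\omega_js)$ with $\ell\le L$. If $T$ is a single vertex, as it must be for $L=0$, take the empty diagram and $\ell=0$. Otherwise, the claim holds for $T'$ by induction on $L$. Take $N$ from Proposition 3.5, and add one wave by Lemma 3.4. This proves the claim, and Proposition 3.2 then gives $F$ and $D$. ∎

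### 3.3. The bound

**Theorem 3.7 (A rank bound independent of the field).** *Let $\Omega\subset\mathbb R^2$ be compact, let $U:\Omega\to[0,1]$ be continuous, and let $0<\varepsilon<1$. Then there is a smooth chart $X$ with*
$$r_\varepsilon(U;X)\le4\lfloor1/\varepsilon\rfloor+1 ,$$
*and the factors of the approximation can be taken smooth.*

*Proof.* Put $L=\lfloor1/\varepsilon\rfloor$. Choose $\lambda$ with $1/\varepsilon<\lambda<L+1$, and put $c=(L-\lambda)/2$. Then $\lambda U+c$ takes values in a compact subinterval of $(-\frac12,L+\frac12)$ which contains $0$. Extend it to a compactly supported continuous function with values in that subinterval, mollify, and add a small constant chosen by Sard's theorem. This gives a smooth $W:\mathbb R^2\to(-\frac12,L+\frac12)$ which has a diagram and satisfies
$$|W-(\lambda U+c)|\le\lambda\varepsilon-1\quad\text{on }\Omega. \tag{3.2}$$

The tree of this diagram is an $L$-tree. Take $F$ and $D$ from Theorem 3.6, and take $X:D\to\mathbb R^2$ from Lemma 2.4. On the closure of each region, $F$ and $W\circ X$ are within $\frac12$ of the same integer. Hence
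$$|W\circ X-F|\le1\quad\text{on }D. \tag{3.3}$$
By (3.2) and (3.3), $|U\circ X-(F-c)/\lambda|\le\varepsilon$ on $\Omega_c=X^{-1}(\Omega)$. The function $(F-c)/\lambda$ has rank at most $4L+1$. ∎

A full tensor-product grid can be used if an arbitrarily thin boundary layer is given up.

**Corollary 3.8 (Charts of the square).** *Let $U:[0,1]^2\to[0,1]$ be continuous, let $0<\varepsilon<1$, and let $0<\delta<\frac12$. Then there are a diffeomorphism $X$ of the square, equal to the identity near the boundary, and a smooth $F$ of rank at most $4\lfloor1/\varepsilon\rfloor+1$, such that $|U-F\circ X^{-1}|\le\varepsilon$ on $[\delta,1-\delta]^2$.*

*Proof.* Let $\Omega$ be a smooth closed disc in the open square which contains $[\delta,1-\delta]^2$. The proof of Theorem 3.7 gives an orientation-preserving embedding $X^{-1}$ of $\Omega$. A dilation and a translation, which preserve rank, move its image into the open square. The disc theorem extends the embedding to a compactly supported diffeomorphism of the open square. ∎

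## 4. Equidistribution costs no rank

In mesh adaptation, a chart is *equidistributed* for a monitor $\mathcal M$ if $(\mu\circ X)\det DX$ is constant, where $\mu=\sqrt{\det\mathcal M}$ [12]. Tran and Truong show that this condition, even together with alignment, does not imply low rank [18, §3]. Here we show that imposing equidistribution does not raise the bound of Theorem 3.7.

**Theorem 4.1 (Equidistributed charts).** *Let $\mu:\mathbb R^2\to(0,\infty)$ be smooth. Then the chart in Theorem 3.7 can be chosen so that $(\mu\circ X)\det DX=1$. In particular, it can preserve area.*

*Proof.* We rescale the two axes so that every region has the correct mass, and then we redistribute the mass inside the regions. Take $F$, $D$, $W$ and $X$ from the proof of Theorem 3.7, and let $\nu=X^*(\mu\,dp_1\wedge dp_2)$.

*Step 1: a product density.* By the construction in Proposition 3.2, each region $R$ of the diagram of $F$ contains a rectangle $[-1,1]\times J_R$. Choose a smooth closed disc $D_0\subset D$ whose interior contains these rectangles, the diagram, and $\Omega_c$. Replace the outer region by its intersection with $D_0$.

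Let $a_0$ and $b_R$ be smooth nonnegative functions of integral one, supported in $[-1,1]$ and $J_R$, respectively. Put
$$a=\delta+a_0,\qquad b=\delta+\sum_Rc_Rb_R,\qquad\nu_0=a(x)b(y)\,dx\wedge dy .$$
The conditions $\int_R\nu_0=\int_R\nu$ form a square linear system for the numbers $c_R$. It depends continuously on $\delta$, and at $\delta=0$ it reads $c_R=\int_R\nu>0$. Thus it has a positive solution for small $\delta>0$.

*Step 2: Moser's argument* [16]. Write $\nu_0-\nu=d\eta$ on $D$. Each curve of the diagram, and also $\partial D_0$, bounds a union of regions. By Stokes' theorem, $\eta$ has integral zero over each of these disjoint curves. After subtracting an exact form, we may therefore assume that $\eta$ vanishes on their tangent vectors.

Put $\nu_t=(1-t)\nu_0+t\nu$, and define a vector field $Y_t$ by $\nu_t(Y_t,\cdot)=\eta$. It is tangent to all these curves, so its flow $\Psi_t$ preserves $D_0$ and each region. Moreover,
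$$\frac{d}{dt}\Psi_t^*\nu_t=\Psi_t^*(d\eta+\nu-\nu_0)=0 .$$
Hence $\Psi_1^*\nu=\nu_0$, and (3.3) holds on $D_0$ with $X\circ\Psi_1$ in place of $X$.

*Step 3: rescaling.* Let $E(x,y)=\bigl(\int_0^xa,\int_0^yb\bigr)$. The chart $X\circ\Psi_1\circ E^{-1}$ pulls $\mu\,dp_1\wedge dp_2$ back to $dx\wedge dy$. In this chart, the approximation is $(F\circ E^{-1}-c)/\lambda$. Its rank is unchanged, since $E$ acts on each coordinate separately. ∎

## 5. Where the cost comes from: nested rings

In this section, $\Omega$ is the closed unit ball of $\mathbb R^d$, with $d\ge2$. We construct a radial field whose rows encode exponentially many different sign sequences in any chart. A row may cross the rings back and forth at any speed, so the encoding must survive backtracking.

Fix $m\ge1$. For $\tau\in\{-1,1\}^m$, choose a smooth even function $z_\tau$ on $[-m-1,m+1]$ with
$$z_\tau(0)=z_\tau(m+1)=0,\qquad z_\tau(k)=\tau_kk\quad(1\le k\le m).$$
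We take it monotone between consecutive integers and constant near each integer. Then
$$\tau_kz_\tau\ge-(k-1)\quad\text{on }[-k,k]. \tag{5.1}$$
Thus $\tau_k$ tells which of the values $\pm k$ is met first on leaving the center.

Place the $2^m$ blocks $z_\tau$ side by side, and repeat them periodically. This gives a smooth $g:\mathbb R\to[-m,m]$ of period $\Pi=(2m+2)2^m$. Put
$$\Theta_m=g\circ\phi,\qquad\phi(p)=16\,\Pi\,(1-|p|^2).$$

An approximation is unconstrained outside $\Omega_c$, so we need a rectangle inside $\Omega_c$ on which to compare rows. The next lemma, proved in Appendix A.2, supplies one. The oscillation of a function is its maximum minus its minimum.

**Lemma 5.1 (A rectangle where the rings turn).** *Let $\psi:\mathbb R^2\to[0,h]$ be continuous and compactly supported, with $\psi(0,0)=h>0$. Then there are compact intervals $I$, $J$ and a point $x_0\in I$ such that:*

(i) *$\psi\ge h/2$ on $I\times J$;*

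(ii) *for every $y\in J$, the oscillation of $\psi(\cdot,y)$ on $I$ is at least $h/8$;*

(iii) *the oscillation of $\psi(x_0,\cdot)$ on $J$ is at least $h/16$.*

**Proposition 5.2 (Many different rows).** *Let $X$ be any chart of the ball, and choose two coordinate directions. Then $\Omega_c$ contains a rectangle $I\times J$ in these directions on which $\Theta_m\circ X$ has $2^m$ rows $f_\tau$ with the following property. For $\tau\ne\tau'$, there is $x\in I$ with $|f_\tau(x)-f_{\tau'}(x)|=1$.*

*Proof.* Let $\psi=\phi\circ X$ on $\Omega_c$, and let $\psi=0$ elsewhere. By invariance of domain, the set $\{\psi>0\}$ is open in $\mathbb R^d$. Since $\Omega_c$ is closed, $\psi$ is continuous. Restrict $\psi$ to the chosen coordinate plane through $X^{-1}(0)$, and apply Lemma 5.1 with $h=16\Pi$. By (i), the rectangle lies in $\Omega_c$.

By (iii), the values of $\psi(x_0,\cdot)$ cover a full period of $g$. Thus, for each $\tau$, there is $y_\tau\in J$ such that $\psi(x_0,y_\tau)$ is the center of a block $z_\tau$. Put
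$$u_\tau(x)=\psi(x,y_\tau)-\psi(x_0,y_\tau),\qquad f_\tau(x)=g(\psi(x,y_\tau)).$$
Then $f_\tau=z_\tau\circ u_\tau$ wherever $|u_\tau|\le m$. By (ii), $\max_I|u_\tau|\ge\Pi\ge m$.

Let $\tau\ne\tau'$, say $\tau_k=1$ and $\tau'_k=-1$. Since $u_\tau$ and $u_{\tau'}$ vanish at $x_0$, there is $x\in I$ with $\max\{|u_\tau(x)|,|u_{\tau'}(x)|\}=k$. If $|u_\tau(x)|=k$, then $f_\tau(x)=k$, and $f_{\tau'}(x)\le k-1$ by (5.1). Otherwise, $f_{\tau'}(x)=-k$ and $f_\tau(x)\ge-(k-1)$. In both cases, $f_\tau(x)-f_{\tau'}(x)\ge1$. This difference vanishes at $x_0$, so it equals $1$ somewhere in $I$. ∎

**Theorem 5.3 (A lower bound in every chart).** *Let $0<\varepsilon\le1/6$, let $m=\lfloor1/(6\varepsilon)\rfloor$, and let $U=\frac12+\Theta_m/(2m)$. Then $U$ is a smooth radial field on the unit ball with values in $[0,1]$. For every $d\ge2$ and every unfolding,*
$$\rho_\varepsilon(U)\ge\frac{m}{\log_2(3+2/\varepsilon)} .$$

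*Proof.* Let $F$ have rank $r$ and be within $\varepsilon$ of $U\circ X$. Apply Proposition 5.2 with one direction from each group of the unfolding. The $2^m$ rows of $U\circ X$ have mutual distances at least $1/(2m)\ge3\varepsilon$ in the maximum norm on $I$. Hence the corresponding rows of $F$ have mutual distances at least $\varepsilon$ and norms at most $1+\varepsilon$. They span a space of dimension at most $r$. Lemma 2.2 gives $2^m\le(3+2/\varepsilon)^r$. ∎

Theorems 3.7 and 5.3 prove (1.1).

*Remark 5.4.* The field of Theorem 5.3 is a function of $\phi$, so it has rank one on every regular band of $\phi$ [18, §2]. The lower bound comes from asking one injective chart to cover the center as well. Periodic computational coordinates do not help: the ball is simply connected, so $X^{-1}$ lifts to an embedding in $\mathbb R^d$. Lower bounds over nonsingular charts are requested in [18, §8, problem (ii)]. Theorem 5.3 gives one, in the maximum norm and on a domain which contains a critical point.

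## 6. One field and two fields behave differently

Sharing a chart among several fields is one way to pay for its storage [18, §8]. Theorem 3.7 does not survive such sharing. In Theorem 5.3, we divided $\Theta_m$ by $2m$ to fit its values into an interval, and this brought the rows close together. With two real components, we can wind the values around a circle instead.

**Theorem 6.1 (No uniform bound for complex fields).** *The smooth field $U=\exp(i\pi\Theta_m)$ on the unit ball has modulus one. For every $d\ge2$, every unfolding, and every $0<\varepsilon<1$,*
$$\rho_\varepsilon(U)\ge\frac{m}{2\log_2\bigl(2/(1-\varepsilon)\bigr)} .$$

*Proof.* By Proposition 5.2, any two of the $2^m$ rows of $U\circ X$ take opposite values somewhere on $I$. Thus the rows of an approximation of rank $r$ have mutual distances at least $2-2\varepsilon$ and norms at most $1+\varepsilon$. They lie in a real space of dimension at most $2r$. Lemma 2.2 gives $2^m\le(2/(1-\varepsilon))^{2r}$. ∎

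The range of $\varepsilon$ is the largest possible, since the zero function has error one.

**Corollary 6.2 (Shared charts).** *For every $r$, there are smooth fields $U_1,U_2$ on the disc, with values in $[0,1]$, such that $\rho_{1/3}(U_j)\le13$ for $j=1,2$, while $\max_jr_{1/3}(U_j;X)>r$ for every chart $X$.*

*Proof.* Take $U_1=(1+\cos\pi\Theta_m)/2$ and $U_2=(1+\sin\pi\Theta_m)/2$. The first assertion is Theorem 3.7. Suppose that both fields have approximations of rank at most $r$ and error $1/3$ in one chart. Then $e^{i\pi\Theta_m}=2U_1+2iU_2-(1+i)$ has an approximation of rank at most $2r+1$ and error $2\sqrt2/3<1$. For large $m$, this contradicts Theorem 6.1. ∎

## 7. Discussion

**The cost of the chart.** Theorem 3.7 is not a compression result. The function $F$ depends on the field only through a finite labeled tree, and the shapes of all the contours are stored in the chart. The theorem shows that, for one real planar field at a fixed tolerance, the topology of the level sets cannot by itself force the rank to grow. By Theorem 4.1, prescribing the sizes of the cells does not change this.

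**Open problems.** (i) *The logarithm.* The two sides of (1.1) differ by a factor of order $\log(1/\varepsilon)$. We do not know the exact order.

(ii) *The boundary.* Corollary 3.8 gives up a thin boundary layer. We do not know whether rank $O(1/\varepsilon)$ suffices when the chart maps a square onto a square and the error is measured up to the boundary.

(iii) *Higher dimensions.* The proof of Proposition 3.5 uses that closed curves in the plane are classified by their nesting. Surfaces in space can be knotted and linked, and our argument gives no upper bound for $d\ge3$.

**Limitations.** The construction proves existence, and it is not a practical mesh generator. We give no bound on the frequencies $\omega_j$, on the condition number of the chart, or on the grid needed to resolve the factors. For a simple field, the bound $4/\varepsilon+1$ can be far larger than the rank in Cartesian coordinates.

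## Appendix A. Proofs

### A.1. Proof of Proposition 3.5

Let $\Gamma'$ be the given wavy diagram with tree $T'$. We call its curves *guides*. They stay fixed, and they are not part of the new diagram $\Gamma$. The plan is to draw $\Gamma$ between the guides, and then to pleat it until the correct number of new arcs separates any two successive guide arcs. Throughout this proof, "piece" means a piece of $\Gamma'$.

*Step 1: drawing the tree.* Let $C$ be a cluster, and let $R_C$ be the corresponding region of $\Gamma'$. This region is a sphere with one hole for each junction in $C$. It is also punctured at infinity if $C$ is the root of $T'$.

Draw disjoint circles on a sphere so that the complementary components, which we call *parts*, have adjacency tree $C$. Remove a small disc from the part of each junction. If the root of $T$ lies in $C$, remove a point from its part. By the disc theorem, we can identify the result with $R_C$, matching the holes and the puncture.

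Let $\Gamma$ consist of the circles of all the clusters. A region of $\Gamma$ is either a single part or, for a junction, two parts joined along a guide. Hence $\Gamma$ has tree $T$, and we label it accordingly. From now on, we change $\Gamma$ only by isotopies supported away from the guides.

Choose thin tubular neighborhoods of the guides, disjoint from each other and from $\Gamma$, which meet the seam in fibers. Each consists of two *collars*, one on each side of its guide. Every region $R_C$ meets the seam. Thus an isotopy outside the collars makes every curve of $\Gamma$ meet the seam, and do so only transversally.

On each curve, replace one crossing of the seam by a small S-shaped bend with three crossings. The two small arcs of the bend enclose opposite sides of the curve, so $\Gamma$ is wavy. These arcs survive the remaining steps.

*Step 2: lining the guides.* Consider a guide $\gamma$ and its collar in a region $R_C$. Since $\Gamma'$ is wavy, some arc $\alpha_0$ of $\gamma$ is the outer arc of a piece of $R_C$. The part which contains the collar is bordered by a curve of $\Gamma$, because every vertex of $C$ lies on an edge of $C$.

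Push a thin finger of that curve through the part and into the collar, entering beside an interior point of $\alpha_0$. Continue once around the collar, and stop beside $\alpha_0$, just short of the entry. The finger is taken transversal to the seam, and it starts away from the S-shaped bend. Do this for every collar. Different collars lie in different parts, so the fingers do not interfere.

Now let $\alpha$ be an inner arc of a piece $P$. Then $\alpha$ is not the arc $\alpha_0$ chosen for the collar on the side of $P$. Hence the portion of that collar along $\alpha$ meets $\Gamma$ in exactly two arcs, both parallel to $\alpha$. Denote the farther one by $\beta_\alpha$. Call the strip between $\alpha$ and the nearer one the *gap* of $\alpha$. Among the arcs of $\Gamma$ in $P$, the arc $\beta_\alpha$ encloses only the nearer one. Among the inner arcs of $P$, it encloses only $\alpha$.

Let $q$ be the number of arcs of $\Gamma$ at this stage, and put $N=q+1$. Fix an $N$-inflation $\hat w$ of $w$, and write $N_i=M_{i+1}-M_i$.

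*Step 3: parity.* Let $P$ be a piece of depth $i$. For $z\in\overline P\setminus\Gamma$, let $e_P(z)$ be the number of arcs of $\Gamma$ in $P$ which enclose $z$. It vanishes on the outer arc of $P$, or near infinity if $i=0$. On each inner arc $\alpha$, it has a constant value $e_\alpha\le q$.

Since $\Gamma'$ spells $w$, the piece $P$ belongs to a $w_i$-cluster. Thus the labels of $\Gamma$ in $P$ lie in $\{w_i,w_i+1\}$, and they switch across each arc. A junction between a $j$-cluster and a $j'$-cluster has label $\max\{j,j'\}$. By (3.1), the label is therefore $\hat w_{M_i}$ along the outer arc and $\hat w_{M_{i+1}}$ along each inner arc. For $i=0$, the label near infinity is $0=\hat w_{M_0}$.

The letters of $\hat w$ with indices from $M_i$ to $M_{i+1}$ alternate between the same two values. Hence $e_\alpha\equiv N_i\pmod 2$, and
$$k_\alpha=(N_i-e_\alpha)/2$$
is a positive integer.

*Step 4: pleating.* In a thin neighborhood of $\beta_\alpha$, let the curve run back and forth $2k_\alpha+1$ times, turning just beyond the seam each time. This is an isotopy. It replaces $\beta_\alpha$ by $2k_\alpha+1$ parallel *copies*. It also adds $2k_\alpha$ small arcs, the *caps*, which lie side by side in the opposite half-plane, near the ends of $\beta_\alpha$. The other arcs keep their nesting.

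Do this for each $\alpha$ in turn, in sufficiently thin neighborhoods. An end of $\beta_\alpha$ is the farther of the two points of $\Gamma$ on a collar fiber, so it lies outside the closure of every gap. It also lies outside the closed half-disc of every earlier cap. Indeed, such a cap encloses no arc, and both of its ends continue into copies. Thus, when all pleats are in place, no cap encloses an arc of $\Gamma$ or of $\Gamma'$, and no cap lies in a gap.

*Step 5: the depths.* We recompute $e_P$ for the pleated diagram. The only pleated arc in $P$ which enclosed the inner arc $\alpha$ was $\beta_\alpha$. Hence
$$e_P=e_\alpha+2k_\alpha=N_i\quad\text{on }\alpha. \tag{A.1}$$
We claim that $e_P(z)\le N_i$ for all $z\in P\setminus\Gamma$. There are three cases.

- If $z$ lies in a gap, then $e_P(z)=N_i$.
- Suppose that $z$ is enclosed by a copy of some $\beta_\alpha$ in $P$, but does not lie in the gap of $\alpha$. Apart from at most one cap, every arc in $P$ which encloses $z$ also encloses $\alpha$. The nearer parallel arc encloses $\alpha$ but not $z$. Thus $e_P(z)\le(N_i-1)+1$.
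- If $z$ is enclosed by no copy in $P$, then $e_P(z)\le q+1\le N_i$.

A point $z\in P$ is enclosed by exactly $i$ guide arcs. These are inner arcs of pieces $P_0,\dots,P_{i-1}$ of depths $0,\dots,i-1$. Every arc of $\Gamma$ which encloses $z$ in this half-plane lies in one of these pieces or in $P$. By (A.1), exactly $N_j$ such arcs lie in $P_j$. Hence the depth of $z$ with respect to $\Gamma$ is
$$N_0+\dots+N_{i-1}+e_P(z)=M_i+e_P(z)\le M_{i+1}.$$

By Step 3, the label of $z$ is $\hat w_{M_i}$ when $e_P(z)$ is even, and it is the other element of $\{w_i,w_i+1\}$ when $e_P(z)$ is odd. Since $0\le e_P(z)\le N_i$, this label equals $\hat w_{M_i+e_P(z)}$. Therefore $\Gamma$ spells $\hat w$. ∎

### A.2. Proof of Lemma 5.1

We first balance the oscillations of the rows and the columns, and then we discard the rows which oscillate too little.

*Step 1: balancing.* For $a,b\ge0$, let $o_1(a,b)$ be the largest oscillation of a row of $\psi$ on $[0,a]\times[0,b]$. Let $o_2(a,b)$ be the largest oscillation of a column. Both functions are continuous. Choose $A$ with $\psi(A,0)=\psi(0,A)=0$ and $A>0$. Then
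$$o_1(0,b)=0,\quad o_1(A,b)=h,\qquad o_2(a,0)=0,\quad o_2(a,A)=h .$$
The Poincaré–Miranda theorem [14] says that two continuous functions on a square have a common zero if the first has opposite signs on the left and right sides, and the second on the bottom and top sides. Thus there is $(a,b)$ with $o_1(a,b)=o_2(a,b)=h/4$.

Every point of $[0,a]\times[0,b]$ is reached from the origin along one row and one column. Hence $\psi\ge h/2$ on this rectangle. Put $I=[0,a]$. Then (i) holds for every $J\subset[0,b]$.

*Step 2: choosing the rows.* Let $o(y)$ be the oscillation of $\psi(\cdot,y)$ on $I$. It is continuous, and its maximum on $[0,b]$ is $h/4$. If $o\ge h/8$ throughout, take $J=[0,b]$, and let $x_0$ be a column of oscillation $h/4$.

Otherwise, there is an interval $J\subset[0,b]$ on which $o\ge h/8$, and whose ends $y,y'$ satisfy $o(y)=h/4$ and $o(y')=h/8$. Since
$$|o(y)-o(y')|\le2\max_{x\in I}|\psi(x,y)-\psi(x,y')| ,$$
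some column $x_0$ has oscillation at least $h/16$ on $J$. ∎
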